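\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of the Stabilization of a Chain of Three Hyperbolic PDEs
under a Spectral Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braun, Auriol and Brivadis designed a dynamic controller for a chain of three
hyperbolic systems actuated at its first junction, assuming that three boundary
coefficients are non-zero and that two entire functions have no common zero. We
give a short proof that the gains of this controller exist and are unique, and
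that the closed loop is exponentially stable when the principal part of the
associated delay equation is. Two energy estimates replace the backstepping
transformation, and Liouville's theorem with the Fredholm alternative yields the
gains. Stability of the principal part is necessary for this controller and,
contrary to what was asserted, does not follow from the original hypotheses. When
it fails, gains that also contain finitely many pointwise delays stabilize the
chain, in finite time.
\end{abstract}

\textbf{Keywords.} Networked Systems, Hyperbolic PDE, Integral Difference
Equation, Resultant, Stabilization

\section{Introduction}

Networks of one-dimensional hyperbolic Partial Differential Equations (PDEs)
describe canals, transmission lines and roads~\cite{BC}. An actuator placed inside
such a network must control the subsystems on both of its sides with a single
signal. For two subsystems, this problem was solved with a Fredholm transformation
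in~\cite{Redaud}, and through an Integral Difference Equation (IDE) with an
auto-regressive controller in~\cite{HDR,Auriol}. Braun, Auriol and
Brivadis~\cite{BAB} carried the second method over to three subsystems.

Their proof starts from a backstepping transformation with sixteen kernels, from
which the IDE is computed. The gains solve Fredholm equations, whose solvability
is obtained by checking the four conditions of a lemma from~\cite{CHO} on an
auxiliary unbounded operator. A spectral stability criterion and a theorem
of~\cite{HDR} relating the IDE to the PDE complete the argument. The Fredholm
approach was extended to several input delays in~\cite{BPA}, a paper we know only
through the account in~\cite{Corona}. A simpler way to obtain stabilizing gains
was then proposed in~\cite{Corona} and applied to general networks
in~\cite{Networks}. It rests on Carleson's corona theorem, and still uses
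backstepping, the spectral criterion and the theorem of~\cite{HDR}. These two
papers treat more general systems than we do, and need the spectral condition only
in a half-plane. Their gains are truncations of functions on a half-line, and
differ from the uniquely determined gains of~\cite{BAB}.

The present paper gives a direct proof of the results of~\cite{BAB} (Theorems~4.5
and~4.6 of the arXiv version), under the non-vanishing and spectral conditions of
that paper. Besides the well-posedness of the open loop, it uses the Riesz
representation theorem, the Fredholm alternative and Liouville's theorem. It needs
no kernel equation, change of state variables, corona theorem or spectral
stability criterion. One hypothesis has to be corrected. The proof in~\cite{BAB}
uses the stability of the principal part of the IDE, and infers it from an
assumption that does not imply it. Read literally, the stabilization theorem
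therefore has a counterexample. We assume this stability, which is also necessary,
so that our proof covers every case in which the conclusion holds. A small change
of the gains covers the remaining cases.

Several ideas are borrowed. The controller and the equation for its gains come
from~\cite{Auriol,BAB}. Sidewise energy estimates are classical~\cite{DZ}, and
parametrizing a hyperbolic system by its trace at an uncontrolled end is the
flatness approach of~\cite{WR}. We recognize the operator that determines the
gains as a continuous Sylvester resultant. Such operators are due to Gohberg and
Heinig~\cite{GH} (see also~\cite{GL}), whose work covers
Theorem~\ref{thm:resultant} in the absence of pointwise state delays. Our proof of
that theorem follows the classical one for polynomials, with Liouville's theorem
in place of a count of degrees.

Section~\ref{sec:problem} states the problem and the assumptions.
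Section~\ref{sec:delay} derives the IDE, and Section~\ref{sec:design} constructs
the controller and proves stability. The appendix, on which these proofs do not
depend, discusses the corrected hypothesis.

\section{Problem formulation}\label{sec:problem}

\subsection{System under consideration}

For $i\in\{1,2,3\}$, $t\ge0$ and $x\in[0,1]$, consider
\begin{equation}\label{eq:sys}
\begin{aligned}
&\partial_tu_i+\lambda_i\partial_xu_i=\sigma_i^+(x)v_i,\qquad
 \partial_tv_i-\mu_i\partial_xv_i=\sigma_i^-(x)u_i,\\
&u_i(t,0)=q_{ii}v_i(t,0)+q_{i,i-1}u_{i-1}(t,1),\\
&v_i(t,1)=\mathbf 1_{i=1}U(t)+\rho_{ii}u_i(t,1)+\rho_{i,i+1}v_{i+1}(t,0).
\end{aligned}
\end{equation}
Here $\lambda_i,\mu_i>0$, the $\sigma_i^\pm$ are real and continuous, the boundary
coefficients are real with $q_{10}=\rho_{34}=0$, and $U$ is the control. We write
$w_i=(u_i,v_i)^\top$, $w=(w_1,w_2,w_3)$ and
\[
\tau_i=\frac1{\lambda_i}+\frac1{\mu_i},\qquad h=\tau_1+\frac1{\lambda_2},\qquad
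\ell=\tau_2+\tau_3,\qquad L=\max(h,\ell).
\]
No ordering of these times is assumed. The norm and the scalar product of $L^2$
are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and constants $C$ do
not depend on the solution.

We use the standard well-posedness of~\eqref{eq:sys}, which holds for all values
of the coefficients (see~\cite[Appendix~A]{BC} and~\cite{Russell}). For
$w(0)\in L^2$ and $U\in L^2_{\rm loc}([0,\infty))$, there is a unique solution
$w\in C^0([0,\infty),L^2)$, and
\begin{equation}\label{eq:wp}
\|w(t)\|+\|w(\cdot,0)\|_{L^2(0,t)}+\|w(\cdot,1)\|_{L^2(0,t)}
\le C_T\big(\|w(0)\|+\|U\|_{L^2(0,t)}\big),\qquad 0\le t\le T.
\end{equation}
(The estimate follows by differentiating
$\sum_i\int_0^1(e^{\gamma x}u_i^2+e^{\gamma(1-x)}v_i^2)\,dx$ with $\gamma$ large.)
If $w(0)$ and $U$ are smooth and compactly supported in $(0,1)$ and $(0,\infty)$,
the solution is \emph{regular}, meaning that it lies in
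$C^1([0,\infty),L^2)\cap C^0([0,\infty),H^1)$. By~\eqref{eq:wp}, every solution is
a limit of regular ones, together with its boundary traces.

\begin{defn}\label{def:stab}
A linear system with state $S(t)$ in an $L^2$ space is exponentially stable if
there are $C,\omega>0$ such that $\|S(t)\|\le Ce^{-\omega t}\|S(0)\|$ for all
solutions and all $t\ge0$. The state of a difference equation is its history over
the longest delay. The state of a closed loop consists of $w(t)$ and the memory of
the controller.
\end{defn}

\subsection{Structural Assumptions}

The first assumption is the conjunction of Assumptions~2.3 and~2.4 of~\cite{BAB}.

\begin{assum}\label{as:b}
The number $b=q_{11}q_{21}q_{32}$ is non-zero.
\end{assum}

Set $a_2=q_{22}\rho_{22}$, $a_3=q_{33}\rho_{33}$ and
$a_{23}=q_{22}\rho_{33}(q_{32}\rho_{23}-q_{33}\rho_{22})$.

\begin{assum}\label{as:P}
The difference equation $y(t)=a_2y(t-\tau_2)+a_3y(t-\tau_3)+a_{23}y(t-\ell)$,
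called the principal part, is exponentially stable.
\end{assum}

In~\cite[Section~4]{BAB}, Assumption~\ref{as:P} is presented as a consequence of
the hypothesis
\begin{center}
(H)\quad system~\eqref{eq:sys} with all $\sigma_i^\pm=0$ and $U=0$ is
exponentially stable,
\end{center}
which is used for nothing else there. The appendix shows that this implication can
fail, and that it is valid if (H) persists under small changes of the velocities.
The spectral condition is stated in Section~\ref{sec:design}.

\section{Time-Delay Representation}\label{sec:delay}

For a compactly supported measure $m$, let $(m*y)(t)=\int m(d\nu)\,y(t-\nu)$ and
$\hat m(s)=\int e^{-s\nu}m(d\nu)$. The Dirac mass at $a$ is $\delta_a$. Kernels
defined on an interval are extended by zero and viewed as measures.

\subsection{Boundary values of one subsystem}

In this subsection we drop the index $i$. A regular solution means a solution of
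the two PDEs of one subsystem with the regularity above; no boundary condition is
imposed.

\begin{lem}\label{lem:one}
\textup{(i)} There is a matrix $E=\diag(\delta_\tau,\delta_0)+G$, where $G$ has
entries in $L^2(0,\tau)$, such that every regular solution satisfies, for
$t\ge1/\lambda$,
\[
w(t,1)=\big(E*w(\cdot,0)\big)(t+1/\mu),\qquad
\|w(t)\|\le C\|w(\cdot,0)\|_{L^2(t-1/\lambda,\,t+1/\mu)}.
\]
\textup{(ii)} For each $q\in\mathbb R$, there is $k\in L^2((0,1),\mathbb R^2)$
such that every regular solution with $u(\cdot,0)=qv(\cdot,0)$ satisfies, for
$t\ge0$,
\[
v(t+1/\mu,0)=v(t,1)-\langle k,w(t)\rangle .
\]
\end{lem}

\begin{proof}
By time invariance, it suffices to treat $t=1/\lambda$ in (i) and $t=0$ in (ii).
The characteristics through $(t,1)$ are $t_-(x)=t-(1-x)/\lambda$ and
$t_+(x)=t+(1-x)/\mu$. Put $v_-(x)=v(t_-(x),x)$ and $u_+(x)=u(t_+(x),x)$.
Integration along these lines gives
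\begin{equation}\label{eq:char}
u(t,1)=u(t-1/\lambda,0)+\tfrac1\lambda\langle\sigma^+,v_-\rangle,\qquad
v(t,1)=v(t+1/\mu,0)-\tfrac1\mu\langle\sigma^-,u_+\rangle .
\end{equation}

(i) Let $e(x)=\int_{t_-(x)}^{t_+(x)}(\lambda u^2+\mu v^2)(\theta,x)\,d\theta$.
Since
$\partial_x(\lambda u^2+\mu v^2)=\partial_t(v^2-u^2)+2(\sigma^+-\sigma^-)uv$,
\[
e'+(1+\lambda/\mu)\,u_+^2+(1+\mu/\lambda)\,v_-^2\le Ce .
\]
Gr\"onwall's lemma gives $\sup e+\|u_+\|^2+\|v_-\|^2\le Ce(0)$. The two scalar
products in~\eqref{eq:char} are thus bounded linear functionals of the trace
$w(\cdot,0)$, on a subspace of $L^2(t-1/\lambda,t+1/\mu)^2$. The Riesz
representation theorem provides $G$. Next, the two characteristics joining a point
$(t,x)$ to the boundary $x=0$ stay between $t_-$ and $t_+$. Integrating along them
and using the Cauchy--Schwarz inequality, we get
$\|w(t)\|^2\le C\big(e(0)+\int_0^1e\big)\le Ce(0)$.

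(ii) Let $\kappa=1+\lambda q^2/\mu$ and
$n(\theta)=\int_0^{1-\mu\theta}(u^2+\kappa v^2)(t+\theta,x)\,dx$ for
$0\le\theta\le1/\mu$. Then
\[
n'(\theta)+(\lambda+\mu)\,u_+(1-\mu\theta)^2
\le(\lambda q^2-\kappa\mu)\,v(t+\theta,0)^2+Cn(\theta)\le Cn(\theta).
\]
Hence $\|u_+\|\le C\|w(t)\|$. The second scalar product in~\eqref{eq:char} is
therefore a bounded linear functional of $w(t)$, and the Riesz theorem
provides~$k$.
\end{proof}

The reflection $x\mapsto1-x$ exchanges $u$ with $v$ and $\lambda$ with $\mu$. It
gives a mirror version of the lemma, in which
$w(t,0)=(E*w(\cdot,1))(t+1/\lambda)$ and $E=\diag(\delta_0,\delta_\tau)+G$.

\subsection{Integral Difference Equation}

Apply Lemma~\ref{lem:one} to subsystem~1 with $q=q_{11}$, and its mirror version
to subsystems~2 and~3, with $q=\rho_{33}$ for the latter. This gives matrices
$E_1,E_2,E_3$ and kernels $k_1,k_3$. For a solution of~\eqref{eq:sys} and $t>0$,
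define
\begin{equation}\label{eq:signals}
\bar U(t)=v_1(t,1)-\langle k_1,w_1(t)\rangle,\qquad
z(t)=u_3(t,0)-\langle k_3,w_3(t)\rangle .
\end{equation}
These signals are computed from the present state, and they predict the two ends
of the chain:
\begin{equation}\label{eq:predict}
\bar U(t)=v_1(t+1/\mu_1,0),\qquad z(t)=u_3(t+1/\lambda_3,1).
\end{equation}
Let $P=\delta_0-a_2\delta_{\tau_2}-a_3\delta_{\tau_3}-a_{23}\delta_\ell$, so that
the principal part reads $P*y=0$.

\begin{prop}\label{prop:ide}
Under Assumption~\ref{as:b}, there are $N\in L^2(0,\ell)$ and $M\in L^2(0,h)$ such
that, with $A=P-N$ and $B=b\delta_h+M$, every solution of~\eqref{eq:sys} satisfies
\begin{gather}
A*z=B*\bar U\quad\text{a.e.\ on }(L,\infty),\label{eq:ide}\\
\|w(t)\|\le C\|(z,\bar U)\|_{L^2(t-L,\,t+L)}\quad\text{for }t\ge L.\label{eq:obs}
\end{gather}
\end{prop}

\begin{proof}
By density, we may assume that $w$ is regular. Lemma~\ref{lem:one}(i)
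and~\eqref{eq:predict} give
\[
w_1(\cdot,1)=E_1\binom{q_{11}}{1}*\bar U,\qquad
w_2(\cdot-1/\lambda_2,0)=E_2*w_2(\cdot,1),\qquad
w_3(\cdot,0)=E_3\binom{1}{\rho_{33}}*z
\]
after the times $\tau_1$, $\tau_2$ and $\tau_3$, respectively. The two conditions
at the second junction can be written as
\[
q_{32}\,w_2(t,1)=Jw_3(t,0),\qquad
J=\begin{pmatrix}1&-q_{33}\\
\rho_{22}&q_{32}\rho_{23}-q_{33}\rho_{22}\end{pmatrix}.
\]
At the first junction we have
\begin{equation}\label{eq:junction}
q_{32}\,(u_2-q_{22}v_2)(t-1/\lambda_2,0)=q_{32}q_{21}\,u_1(t-1/\lambda_2,1).
\end{equation}
Substitution turns~\eqref{eq:junction} into~\eqref{eq:ide}, with
\[
A=(1,\,-q_{22})\,E_2*JE_3\binom1{\rho_{33}},\qquad
B=q_{32}q_{21}\,\delta_{1/\lambda_2}*(1,\,0)\,E_1\binom{q_{11}}1 .
\]
These measures are supported in $[0,\ell]$ and $[0,h]$. The products of Dirac
masses add up to $P$ and $b\delta_h$. Every other product contains an $L^2$ factor
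and so belongs to $L^2$.

Finally, the estimate of Lemma~\ref{lem:one}(i) bounds $\|w_1(t)\|$ by the norm of
$\bar U$ on $(t-\tau_1,t)$, and $\|w_3(t)\|$ by that of $z$ on $(t-\tau_3,t)$.
Since $q_{32}\ne0$, it also bounds $\|w_2(t)\|$ by the norm of $z$ on
$(t-1/\mu_2-\tau_3,\,t+1/\lambda_2)$. This proves~\eqref{eq:obs}.
\end{proof}

\begin{rem}\label{rem:same}
Equation~\eqref{eq:ide} is the IDE of~\cite{BAB}. The backstepping variables
$\beta_1,\alpha_3$ used there solve pure transport equations, with
$\beta_1(t,0)=v_1(t,0)$ and $\alpha_3(t,1)=u_3(t,1)$. By~\eqref{eq:predict}, the
input $\beta_1(t,1)$ and the state $\alpha_3(t,0)$ of that IDE are $\bar U$ and
$z$. That IDE is also~\eqref{eq:junction}, with the left side written as a
convolution of $z$ using subsystems~2 and~3, and the right side as a convolution
of $\bar U$ using subsystem~1. Such expressions are unique. Indeed, for
$s\in\mathbb C$, let $e^{st}\phi_i(x)$ solve the PDEs of subsystem $i$, with
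\[
\phi_1(0)=e^{-s/\mu_1}\binom{q_{11}}1,\qquad
\phi_3(1)=e^{-s/\lambda_3}\binom1{\rho_{33}},\qquad
q_{32}\phi_2(1)=J\phi_3(0).
\]
Then $\bar U=z=e^{st}$, which forces
\begin{equation}\label{eq:F}
\hat A(s)=q_{32}e^{-s/\lambda_2}(1,\,-q_{22})\,\phi_2(0),\qquad
\hat B(s)=q_{32}q_{21}e^{-s/\lambda_2}(1,\,0)\,\phi_1(1).
\end{equation}
\end{rem}

\section{Design of a State-Feedback Controller}\label{sec:design}

By Remark~\ref{rem:same}, the following condition is Assumption~4.1 of~\cite{BAB}.

\begin{assum}\label{as:spec}
The entire functions $F_0=\hat A$ and $F_1=\hat B$ have no common zero.
\end{assum}

Given gains $g$ and $f$ supported in $[0,h]$ and $[0,\ell]$, consider the control
law
\begin{equation}\label{eq:law}
U(t)=(g*\bar U)(t)+(f*z)(t)+\langle k_1,w_1(t)\rangle
-\rho_{11}u_1(t,1)-\rho_{12}v_2(t,0).
\end{equation}
By~\eqref{eq:signals} and the boundary condition for $v_1$, it is equivalent to
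\begin{equation}\label{eq:ar}
(\delta_0-g)*\bar U=f*z\quad\text{on }(0,\infty),
\end{equation}
which is the relation that defines the controller of~\cite{BAB}. (The expanded
formula for $U$ printed there has misprints, notably in the sign of $\rho_{11}$.)
The closed-loop state is
\[
S(t)=\big(w(t),\,z(t+\cdot),\,\bar U(t+\cdot)\big)\in L^2(0,1)^6\times L^2(-L,0)^2,
\]
and $S(0)$ is arbitrary. The gains are obtained from the operator
\[
\mathcal T:L^2(0,h)\times L^2(0,\ell)\to L^2(0,h+\ell),\qquad
\mathcal T(g,f)=A*g+B*f .
\]
The operator $\mathcal T$ of~\cite{BAB} is this one, with $(0,h+\ell)$ cut into
four intervals.

\begin{thm}\label{thm:resultant}
Under Assumptions~\ref{as:b} and~\ref{as:spec}, $\mathcal T$ is invertible. In
particular, exactly one pair $(g,f)$ satisfies $\mathcal T(g,f)=-N$.
\end{thm}

\begin{proof}
The operator $\mathcal T_0(g,f)=P*g+bf(\cdot-h)$ is invertible: the equation
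$\mathcal T_0(g,f)=r$ on $(0,h)$ determines $g$ in finitely many steps of length
$\min(\tau_2,\tau_3)$, and on $(h,h+\ell)$ it then determines $f$. The difference
$(\mathcal T-\mathcal T_0)(g,f)=M*f-N*g$ is a Hilbert--Schmidt operator. By the
Fredholm alternative, it suffices to show that $\mathcal T$ is injective.

Let $\mathcal T(g,f)=0$, so that $F_0\hat g+F_1\hat f=0$. At each point, one of
$F_0$, $F_1$ is non-zero. Hence
\[
H=-\hat f/F_0=\hat g/F_1
\]
defines an entire function. Since $F_0\to1$ uniformly as $\re s\to+\infty$, there
is $R>0$ such that $|F_0|\ge1/2$ for $\re s\ge R$. On that half-plane,
$|H|\le2\|f\|_{L^1}$. On the half-plane $\re s\le R$,
\[
H(s)=\frac{\int_0^hg(\nu)e^{(h-\nu)s}\,d\nu}{b+\int_0^hM(\nu)e^{(h-\nu)s}\,d\nu}
\longrightarrow0\qquad\text{as }|s|\to\infty .
\]
Indeed, $b\neq0$, and both integrals tend to zero by the Riemann--Lebesgue
argument: such an integral is $O(1/|s|)$ for a step function, and at most $e^{hR}$
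times the $L^1$ norm in general. By Liouville's theorem, $H=0$. Thus $g=0$ and
$f=0$.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:b} and~\ref{as:spec} hold.
\begin{enumerate}
\item[\textup{(a)}] If Assumption~\ref{as:P} holds and
$(g,f)=\mathcal T^{-1}(-N)$, then the closed loop \eqref{eq:sys}, \eqref{eq:law}
is well posed and exponentially stable.
\item[\textup{(b)}] Whether or not Assumption~\ref{as:P} holds, there are gains
$g,f$, each the sum of an $L^2$ function and finitely many point masses at
positive delays, for which the closed loop is well posed and exponentially stable,
with $S(t)=0$ for $t\ge3L$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Well-posedness.} Fix $S(0)$ and gains of either kind. The closed loop is
system~\eqref{eq:sys} with $\rho_{11},\rho_{12}$ replaced by $0$ and with an input
$V$ subject to
\[
V=\Gamma V:=g*\bar U+f*z+\langle k_1,w_1\rangle .
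\]
Let $\varepsilon\le1$ be smaller than the pointwise delays of the gains, if there
are any. On $(0,\varepsilon)$, the point masses only act on the initial memory. By
\eqref{eq:wp} and the Cauchy--Schwarz inequality,
$|\Gamma V-\Gamma V'|\le C\|V-V'\|_{L^2(0,\varepsilon)}$ on this interval, and
$\|\Gamma0\|_{L^2(0,\varepsilon)}\le C\|S(0)\|$. So $\Gamma$ is a contraction of
$L^2(0,\varepsilon)$ for a small $\varepsilon$ independent of $S(0)$. Iterating,
we obtain a unique global solution, with
\begin{equation}\label{eq:growth}
\|S(t)\|\le C_T\|S(0)\|,\qquad0\le t\le T.
\end{equation}

\emph{Elimination.} Let $D=A*(\delta_0-g)-B*f$. Convolution is commutative,
so~\eqref{eq:ide} and~\eqref{eq:ar} give, on $(2L,\infty)$,
\begin{equation}\label{eq:D}
\begin{aligned}
D*z&=(\delta_0-g)*B*\bar U-B*(\delta_0-g)*\bar U=0,\\
D*\bar U&=A*f*z-f*A*z=0.
\end{aligned}
\end{equation}

\emph{Proof of} (a). Here $D=A-\mathcal T(g,f)=A+N=P$. Thus $z$ and $\bar U$ solve
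the principal part after time $2L$. Assumption~\ref{as:P} and~\eqref{eq:growth}
give $\|(z,\bar U)\|_{L^2(t-L,t+L)}\le Ce^{-\omega t}\|S(0)\|$ for $t\ge0$. The
same bound holds for $\|w(t)\|$, by~\eqref{eq:obs} for $t\ge L$ and
by~\eqref{eq:growth} for $t\le L$.

\emph{Proof of} (b). Let $\delta_0-g_0$ be the restriction to $[0,h]$ of the
convolution inverse $\sum_{n\ge0}(\delta_0-P)^{*n}$ of $P$. Then $g_0$ consists of
finitely many point masses in $(0,h]$, and $P*(\delta_0-g_0)$ agrees with
$\delta_0$ on $[0,h]$. Hence
\[
P*(\delta_0-g_0)=\delta_0+b\delta_h*f_0,
\]
where $f_0$ consists of finitely many point masses in $(0,\ell]$. The gains
\[
(g,f)=(g_0,f_0)-\mathcal T^{-1}\big(N*(\delta_0-g_0)+M*f_0\big)
\]
give $D=\delta_0$. By~\eqref{eq:D}, $z$ and $\bar U$ vanish after time $2L$.
By~\eqref{eq:obs}, $S(t)=0$ for $t\ge3L$, and exponential stability follows
from~\eqref{eq:growth}.
\end{proof}

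\section{Conclusion}

Under Assumptions~\ref{as:b} and~\ref{as:spec}, the controller of~\cite{BAB} is
well defined, and it stabilizes the chain exactly when the principal part is
stable (Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:hyp}(i)). With
pointwise delays in the gains, these two assumptions alone give stabilization in
finite time. In particular, every chain that satisfies the hypotheses printed
in~\cite{BAB} is exponentially stabilizable. Both controllers cancel boundary
reflections, and we make no claim about their robustness to input delays.

\appendix
\section{The hypothesis on the principal part}

\subsection{A counterexample}

Hypothesis (H) cannot replace Assumption~\ref{as:P} in Theorem~\ref{thm:main}(a).
Take $\sigma_i^\pm=0$, $\lambda_1=\mu_1=1$, the other four velocities equal
to~$2$, and
\[
q_{11}=q_{21}=q_{22}=q_{32}=\rho_{22}=1,\qquad
\rho_{11}=\rho_{12}=-\tfrac14,\qquad\rho_{23}=q_{33}=\rho_{33}=0 .
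\]
Let $U=0$ and $y(t)=u_2(t,0)=v_2(t,0)+u_1(t,1)$. Then $v_1(t,1)=-y(t)/4$, so
\[
y(t)=y(t-1)-\tfrac14y(t-2),\qquad t>2 .
\]
This recurrence has the double root $1/2$, and for $t>2$ each component of $w$ is
a multiple of a delayed value of $y$. Thus (H) holds. Moreover $b=1$, $N=M=0$ and
$F_1(s)=e^{-hs}$, so Assumptions~\ref{as:b} and~\ref{as:spec} hold. So do the
normalizations $\tau_2\le\tau_3$ and $h>\ell$ of~\cite{BAB}. However, $g=f=0$ and
$k_1=0$, and the closed loop has the stationary solution
\[
u_1=v_1=v_3=0,\qquad u_2=v_2=u_3=1,\qquad U=\tfrac14 .
\]
Since $u_1=0$, the sign of the term $\rho_{11}u_1(t,1)$ in the control law plays
no role here.

\subsection{Necessity, and a sufficient condition}

We use two known criteria. First, the principal part is exponentially stable if
and only if the zeros of $\hat P$ lie in a half-plane $\re s\le-\omega<0$
(see~\cite[Chapter~9]{HV}, and~\cite{Spectral} for the $L^2$ setting). Second, let
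$K$ be the $6\times6$ matrix that gives the incoming boundary values
of~\eqref{eq:sys} in terms of the outgoing ones when $U=0$. The Hale--Silkowski
criterion states that (H) holds for all velocities near the given ones if and only
if $KZ$ has spectral radius less than $1$ for every diagonal unitary matrix $Z$
(see~\cite[Section~9.6]{HV} and~\cite[Chapter~3]{BC}).

\begin{prop}\label{prop:hyp}
Let Assumptions~\ref{as:b} and~\ref{as:spec} hold. Each of the following
conditions implies Assumption~\ref{as:P}:
\begin{enumerate}
\item[\textup{(i)}] the closed loop with $(g,f)=\mathcal T^{-1}(-N)$ is
exponentially stable;
\item[\textup{(ii)}] \textup{(H)} holds for all velocities near the given ones.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\hat P(s)=0$. By the first criterion, it suffices to bound $\re s$ above by a
negative constant.

(i) Since $\hat P=F_0(1-\hat g)-F_1\hat f$, there is $(c,d)\ne0$ with
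$F_0(s)c=F_1(s)d$ and $(1-\hat g(s))d=\hat f(s)c$. By~\eqref{eq:F}, the function
$w=e^{st}(d\phi_1,c\phi_2,c\phi_3)$, with $z=ce^{st}$ and $\bar U=de^{st}$, is a
non-zero complex solution of the closed loop. Hence $\re s\le-\omega$, where
$\omega$ is the decay rate.

(ii) By the second criterion and compactness, there is $n$ such that $(KZ)^n$ has
norm at most $1/2$ for all diagonal unitary $Z$. By the maximum principle and
continuity, its norm is less than $1$ for all diagonal $Z$ with entries of modulus
at most $1+\eta$, for some $\eta>0$. Give $Z$ the entries $0$ for subsystem~1, and
$e^{-s/\lambda_i},e^{-s/\mu_i}$ for $i=2,3$. By~\eqref{eq:F} with
$\sigma_i^\pm=0$, the incoming values of $(\phi_2,\phi_3)$ form a non-zero fixed
vector of the block of $KZ$ that belongs to subsystems~2 and~3. The other columns
of $KZ$ vanish, so $1$ is an eigenvalue of $KZ$. Some entry of $Z$ therefore has
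modulus greater than $1+\eta$, which gives the required bound on $\re s$.
\end{proof}

\end{document}
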